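\documentclass[a4paper,11pt]{article}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bigO}{\mathcal O}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dist}{dist}

\title{Scalable MADD classification without a margin condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mean Absolute Difference of Distances (MADD) is an effective dissimilarity for nearest neighbor classification in high dimensions, but its cost is quadratic in the training sample size $n$. Ghosh, Saha and Sarkar recently proposed computing it from $k$ representative observations drawn from a determinantal point process. They showed that the scalable and the full classifiers agree asymptotically, assuming that the approximation error vanishes and that the full classifier has a positive limiting margin. In this paper, we remove both assumptions. We keep their representative set, weight its members by their inverse inclusion probabilities, and consider $d$-dimensional observations made of an arbitrary signal with second moment $\bigO(d)$ plus Gaussian noise. When $k\gg d^{5/2}\log n$, the two classifiers select the same neighbor with probability tending to one, however much the classes overlap. For Gaussian mixtures, $k\gg d\log^{5/2}n$ is enough. This is optimal up to the logarithmic factor, since no choice of $d/4$ representatives and weights achieves agreement in general. The main tool is an anti-concentration inequality for the two smallest MADD values.
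\end{abstract}

\section{Introduction}

The nearest neighbor (NN) classifier gives a test observation $Z\in\mathbb R^d$ the label of the closest member of a training sample $X_1,\ldots,X_n$ drawn from $J\ge2$ classes. When $d$ is large, Euclidean distances concentrate, and a difference in scale between the classes can make the closest observation come from the wrong class \citep{hall}. As a remedy, \citet{pal} measured closeness by the Mean Absolute Difference of Distances (MADD). Its value between $Z$ and $X_i$ is
\begin{equation}\label{eq:madd}
\rho_i=\frac1{n-1}\sum_{l\ne i}\Delta_{il},\qquad\text{where }\Delta_{il}=\Big|\|Z-X_l\|-\|X_i-X_l\|\Big|.
\end{equation}
The NN-MADD classifier $\delta$ returns the label of the observation minimizing $\rho_i$. Its behavior for fixed $n$ and growing $d$ is well understood \citep{pal,roy}. For large $n$ it is expensive, because every test observation requires about $n^2$ terms $\Delta_{il}$.

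\citet{gss} reduced this number to $nk$. Their scalable version $\rho_{{\rm sc},i}$ averages $\Delta_{il}$ over a representative set of size $k$, selected by a determinantal point process (DPP). To study the resulting classifier $\delta_{\rm sc}$ when $n$ and $d$ both diverge, they introduced the approximation error and the margin
\[
\widetilde\beta_n=d^{-1/2}\max_i|\rho_{{\rm sc},i}-\rho_i|,\qquad
\widetilde\gamma_n=d^{-1/2}\Big\{\min_{i:\,Y_i\ne\delta(Z)}\rho_i-\min_i\rho_i\Big\},
\]
where $Y_i$ is the label of $X_i$. Their Proposition~1 states that $\pr(\delta_{\rm sc}(Z)\ne\delta(Z))\to0$ if $\widetilde\beta_n\overset{P}{\to}0$ and $\widetilde\gamma_n\overset{P}{\to}\gamma>0$. They also note that $\pr(\widetilde\gamma_n>2\widetilde\beta_n)\to1$ is enough. To our knowledge, this is the only available guarantee for scalable MADD.

Both hypotheses concern the output of the algorithms, and neither is derived from conditions on the populations. The first is supported by a bound containing a bias term, which is treated heuristically and numerically. The second asks for a separation of order $\sqrt d$ between the classes. It fails, for instance, in Example~6 of that paper, where only two coordinates are informative.

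Here, we prove agreement with neither hypothesis. The observations are assumed to contain Gaussian noise, and the classes may overlap arbitrarily. Our only change to the classifier is to weight the representatives. We show that $k\gg d^{5/2}\log n$ suffices in general and that $k\gg d\log^{5/2}n$ suffices for Gaussian mixtures. We also show that $k\le d/4$ does not suffice, even for normal populations. If a margin is present, then $k\gg\log n$ is enough, with no assumption on the approximation error.

The main task is to show that the smallest MADD value is isolated from the second smallest. For linear objectives with random coefficients, results of this type are known as isolation lemmas \citep{mvv,bv}, and our signal-plus-noise model is the one used in smoothed analysis \citep{st}. However, MADD is neither linear nor convex in its arguments. We use Gaussian integration by parts along a normalized gradient, a standard device in Malliavin calculus \citep{nualart}. What makes it work is a geometric inequality for MADD, which both bounds the Laplacian and shows that a small gradient is exponentially unlikely.

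Section~\ref{sec:method} describes the classifier. The agreement theorem and the lower bound are presented in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} has some concluding remarks. The longer proofs are in the appendices.

\section{Proposed Method}\label{sec:method}

Throughout, $J$ is fixed, $n$ and $d=d_n$ tend to infinity, and the class sizes satisfy $n_j/n\to\alpha_j\in(0,1)$. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$.

\subsection{Selection of Representative Observations}

Let $\mathcal S\subseteq\{1,\ldots,n\}$ index the $k$ representatives. We allow either of the following designs.
\begin{itemize}
\item[(D1)] \emph{DPP sampling, as in Algorithm~1 of \citet{gss}.} For class-$j$, let $\tau$ be the median of the pairwise distances within the class, and let $\mathrm L$ have entries $\exp\{-\|X_i-X_l\|^2/(2\tau^2)\}$. A subset $T$ of the class, of size $k_j$, is selected with probability proportional to $\det\mathrm L_T$. This is done independently for each class, with $\sum_jk_j=k$ and $k_j/k$ bounded away from $0$. For this design, we assume that $n\le d^b$ for some fixed $b$.
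\item[(D2)] \emph{Simple random sampling without replacement} from the pooled training sample. For this design, we only assume that $\log n=o(d)$.
\end{itemize}

\subsection{Weighting the Representative Observations}

A DPP favors sparse regions, so a plain average over $\mathcal S$ is in general biased for \eqref{eq:madd}. With $\pi_l=\pr(l\in\mathcal S\mid\text{training sample})$, we use instead
\begin{equation}\label{eq:weighted}
\widehat\rho_i=\frac1{n-1}\sum_{l\in\mathcal S\setminus\{i\}}\frac{\Delta_{il}}{\pi_l}.
\end{equation}
The classifier $\widehat\delta$ returns the label of the observation minimizing $\widehat\rho_i$. Like $\delta_{\rm sc}$, it needs at most $nk$ terms per test observation.

Eq.~\eqref{eq:weighted} is the estimator of \citet{ht}, which has been combined with DPPs in survey sampling \citep{lm} and in the construction of coresets \citep{tba}. Under (D1), the $\pi_l$ are obtained from the eigen-decomposition of $\mathrm L$ that is already used for sampling \citep[Section~5]{kt}. Under (D2), they are all equal to $k/n$.

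\section{Theoretical Behavior of the Proposed Classifier}\label{sec:theory}

All observations are independent, and $Z$ comes from one of the $J$ populations. We assume the following.
\begin{itemize}
\item[(A1)] Each population is the distribution of $\mu+\sigma G$, where $\sigma>0$ is fixed, $G\sim N_d(0,\mathrm I)$, and the \emph{signal} $\mu$ is a random vector independent of $G$ with $\E\|\mu\|^2=\bigO(d)$.
\end{itemize}
The signal distributions are otherwise arbitrary. They may be discrete or have strongly dependent coordinates, and the pairwise distances need not concentrate. We get a sharper result in the following special case of (A1).
\begin{itemize}
\item[(A2)] Each population is a mixture of a bounded number of normal distributions. The mixing proportions are bounded away from $0$, the means have norm $\bigO(\sqrt d)$, and the eigenvalues of the dispersion matrices are bounded away from $0$ and $\infty$.
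\end{itemize}

\subsection{Agreement with NN-MADD}

Let $R_n(\cdot)$ denote the misclassification probability given the training sample and $\mathcal S$.

\begin{theorem}\label{thm:main}
Assume (A1), and let the representatives be selected by (D1) or (D2). Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $k\gg d^{5/2}\log n$;
\item[(ii)] the populations satisfy (A2), and $k\gg d\log^{5/2}n$;
\item[(iii)] $k\gg\log n$ and $\widetilde\gamma_n\sqrt{k/\log n}\overset{P}{\to}\infty$.
\end{itemize}
Then $\pr(\widehat\delta(Z)\ne\delta(Z))\to0$ and $|R_n(\widehat\delta)-R_n(\delta)|\overset{P}{\to}0$. In cases (i) and (ii), the two classifiers select the same training observation with probability tending to $1$.
\end{theorem}

For the proof, we compare both $\rho_i$ and $\widehat\rho_i$ with an expected version of MADD. In the general case, we condition on the signals $\mu_0,\mu_1,\ldots,\mu_n$, where $\mu_0$ belongs to $Z$. In statements that assume (A2), we condition instead on the mixture component of every observation. Either way, the observations become independent normal vectors. Let $P_i$ be the average of the conditional distributions of the $X_l$, $l\ne i$, and define
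\[
f_i(u,v)=\E_{W\sim P_i}\Big|\|v-W\|-\|u-W\|\Big|,\qquad\bar\rho_i=f_i(Z,X_i).
\]
Let $\bar\rho_{(1)}\le\bar\rho_{(2)}$ be the two smallest of these values. The next result takes the place of the margin assumption.

\begin{proposition}\label{prop:gap}
(a) Fix any signals, and let $K\ge1$ satisfy $n^{-1}\sum_{i=1}^n\|\mu_i-\mu_0\|^2\le K^2\sigma^2d$. There are absolute constants $c,C>0$ such that, if $d\ge CK^8$ and $2\le n\le e^{cd}$, then
\[
\pr\big(\bar\rho_{(2)}<(1+\epsilon)\bar\rho_{(1)}\big)\le CK^6d\,\epsilon+Ce^{-cd}\qquad\text{for all }\epsilon>0.
\]
(b) Assume (A2), $n\ge d$ and $\log n=o(d)$. If $\epsilon_n\sqrt{d\log n}\to0$, then $\pr\big(\bar\rho_{(2)}<(1+\epsilon_n)\bar\rho_{(1)}\big)\to0$.
\end{proposition}

The following result takes the place of the assumption on $\widetilde\beta_n$.

\begin{proposition}\label{prop:approx}
Assume (A1) and either design. Put $\varepsilon_i=|\rho_i-\bar\rho_i|+|\widehat\rho_i-\bar\rho_i|$.
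\begin{itemize}
\item[(a)] If $k\ge\sqrt d\log n$, then $\max_i\varepsilon_i/\bar\rho_i=\bigO_P\big(d^{1/4}\sqrt{\log n/k}\big)$.
\item[(b)] If (A2) holds and $k\ge\log^{3/2}n$, then $\max_i\varepsilon_i/\bar\rho_i=\bigO_P\big(k^{-1/2}\log^{3/4}n\big)$.
\item[(c)] If $k\ge\log n$, then $\max_i\varepsilon_i/(\bar\rho_i+\sqrt d)=\bigO_P\big(\sqrt{\log n/k}\big)$.
\end{itemize}
\end{proposition}

The propositions are proved in Appendices~\ref{app:gap} and \ref{app:approx}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\max_i\varepsilon_i/\bar\rho_i$. If $(1-\eta)\bar\rho_{(2)}>(1+\eta)\bar\rho_{(1)}$, then the minimizer of $\bar\rho_i$ is the unique minimizer of both $\rho_i$ and $\widehat\rho_i$. In case (i), Proposition~\ref{prop:approx}(a) gives $\eta=o_P(1/d)$. By (A1) and Markov's inequality, we may take $K=\bigO_P(1)$. So the required inequality holds with probability tending to $1$ by Proposition~\ref{prop:gap}(a). In case (ii), Proposition~\ref{prop:approx}(b) gives $\eta=o_P(1/\sqrt{d\log n})$, and we apply Proposition~\ref{prop:gap}(b), noting that $n\ge k\ge d$ eventually.

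In case (iii), Proposition~\ref{prop:approx}(c) gives $|\widehat\rho_i-\rho_i|\le\eta'(\rho_i+\sqrt d)$ for all $i$, where $\eta'=\bigO_P(\sqrt{\log n/k})=o_P(1)$. Let $I$ minimize $\rho_i$, so that $\rho_I\le\|Z-X_1\|=\bigO_P(\sqrt d)$. When $\eta'<1$, every $i$ with $Y_i\ne Y_I$ satisfies
\[
\widehat\rho_i-\widehat\rho_I\ge(1-\eta')(\rho_i-\rho_I)-2\eta'(\rho_I+\sqrt d)\ge\sqrt d\,\Big\{(1-\eta')\widetilde\gamma_n-\bigO_P\big(\sqrt{\log n/k}\big)\Big\}.
\]
The right side is positive with probability tending to $1$. Finally, in all three cases, $\E|R_n(\widehat\delta)-R_n(\delta)|\le\pr(\widehat\delta(Z)\ne\delta(Z))$.
\end{proof}

\begin{remark}
Under (D2), the unweighted average $\rho_{{\rm sc},i}$ equals $\{1+\bigO(1/k)\}\widehat\rho_i$. This factor is absorbed in the bounds of Proposition~\ref{prop:approx}. So for this design, Theorem~\ref{thm:main} also holds for the original formula of \citet{gss}.
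\end{remark}

\begin{remark}
Examples~2--8 of \citet{gss} satisfy (A2). In their Example~6, all components have identity dispersion and bounded means. The Gaussian Poincar\'e inequality then gives $\E\rho_i=\bigO(1)$ for every $i$, and hence $\widetilde\gamma_n=\bigO_P(d^{-1/2})$. Thus the limiting margin is zero there, while Theorem~\ref{thm:main}(ii) applies.
\end{remark}

\subsection{Necessary Number of Representative Observations}

Both $\widehat\delta$ and $\delta_{\rm sc}$ depend on $Z$ only through the distances $\|Z-X_l\|$, $l\in\mathcal S$. No classifier of this form can improve Theorem~\ref{thm:main}(ii) by more than a logarithmic factor.

\begin{theorem}\label{thm:lower}
Let $J=2$, let both populations be $N_d(0,\mathrm I)$, and let the training labels be independent fair coin tosses. Suppose that $d^3\le n\le d^b$ for a fixed $b$. Let $\mathcal S$, of size at most $d/4$, be selected from the labelled training sample by any rule, possibly randomized. If $\delta'(Z)$ is any function of the labelled training sample, $\mathcal S$ and $(\|Z-X_l\|)_{l\in\mathcal S}$, then
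\[
\liminf_{n\to\infty}\pr\big(\delta'(Z)\ne\delta(Z)\big)\ge1/4.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In this example, all pairwise distances are $\sqrt{2d}+\bigO_P(\sqrt{\log n})$ uniformly, so $\widetilde\beta_n\overset{P}{\to}0$. Therefore, at the size $k\asymp\sqrt d\log n$ used by \citet{gss}, the margin hypothesis cannot simply be deleted from their result. Note that Theorem~\ref{thm:lower} concerns predicted labels, and does not say that the misclassification rates differ.

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that a weighted scalable version of MADD reproduces the decisions of NN-MADD under conditions on the populations alone. For Gaussian mixtures, the required number of representatives is of order $d$ up to logarithmic factors. For general signals, our bounds leave a gap between $d$ and $d^{5/2}\log n$, and we do not claim that the exponent $5/2$ is optimal. Theorem~\ref{thm:main} does not cover unweighted DPP averages, the greedy and random Fourier feature variants of the selection step, or generalized MADD. Proposition~\ref{prop:gap} does not depend on the selection rule, so for other rules it would be enough to establish Proposition~\ref{prop:approx}.

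\appendix
\section*{Appendices}

We use standard concentration inequalities for normal vectors, chi-square variables and the uniform distribution on the sphere \citep{blm}. In particular, the cap $\{x:\ip{x}{e}\ge t\}$ of the unit sphere in $\mathbb R^D$, where $\|e\|=1$ and $t\ge0$, has measure at most $e^{-Dt^2/2}$. A noncentral chi-square variable is stochastically larger than a central one. Hence, for $d\ge12$,
\begin{equation}\label{eq:negative}
\sup_x\E\|x+G\|^{-q}\le Cd^{-q/2},\qquad1\le q\le6.
\end{equation}
The constants $c,C>0$ may change from line to line. They are absolute in Appendices~\ref{app:geometry} and \ref{app:gapa}, and elsewhere may depend on the constants in the assumptions.

\section{Geometry of the Expected MADD}\label{app:geometry}

We work in the setting of Proposition~\ref{prop:gap}(a). After scaling and translating, $\sigma=1$ and $\mu_0=0$. Write $X_0=Z$, $X_i=\mu_i+G_i$ and $M=K\sqrt d$. The event
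\[
\mathcal E=\big\{\sqrt d/2\le\|G_i\|\le2\sqrt d\ \text{ and }\ \|X_i-X_l\|\ge\sqrt d\ \text{ for all }0\le i\ne l\le n\big\}
\]
has probability at least $1-Cn^2e^{-cd}$.

Fix $i\ge1$, write $f=f_i(u,v)$, and let $W\sim P_i$ have density $\varphi$. Note that $\E\|W\|^2\le3M^2$. For $u\ne v$, put
\[
R=\|u-v\|,\quad A=\|v-W\|,\quad B=\|u-W\|,\quad s=\operatorname{sign}(A-B),\quad\omega=\frac{v-W}{A}.
\]
Let $H$ be the hyperplane of points equidistant from $u$ and $v$. The sign $s$ records the side of $H$ on which $W$ lies, and
\begin{equation}\label{eq:bisector}
|A-B|=\frac{2R\dist(W,H)}{A+B}.
\end{equation}

\begin{lemma}\label{lem:size}
If $\|u\|\le2\sqrt d$, then $\max\{R-8M,\ R/(150M)\}\le f\le R$.
\end{lemma}

\begin{proof}
We have $R-2B\le|A-B|\le R$ and $\E B\le4M$. This gives $R-8M\le f\le R$, and settles the case $R\ge16M$. Let $R<16M$. The one-dimensional projections of $W$ have densities bounded by $0.4$, so $\pr(\dist(W,H)\ge1/2)\ge0.6$. Also, $\pr(B\le16M)\ge0.75$. When both events occur, $A+B\le48M$, and \eqref{eq:bisector} gives $|A-B|\ge R/(48M)$. Hence $f\ge0.35R/(48M)$.
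\end{proof}

\begin{lemma}\label{lem:derivative}
Put $p=\E[s\omega]$ and $a=\E[s/A]$. On $\{v\ne u\}$, the function $v\mapsto f$ is twice continuously differentiable, with $\nabla f=p$ and
\begin{equation}\label{eq:hessian}
\nabla^2f=\E\Big[\frac sA(\mathrm I-\omega\omega^\top)\Big]+2\mathrm N,\qquad\text{where }\mathrm N=\frac1R\int_HA\,\omega\omega^\top\varphi.
\end{equation}
If $\|u\|\le2\sqrt d$ and $R\ge\sqrt d/2$, then $\tr\mathrm N\le4K$. Moreover, for all $u\ne v$,
\begin{equation}\label{eq:key}
aR^2\le2R\|p\|-f.
\end{equation}
\end{lemma}

\begin{proof}
Dominated convergence gives $\nabla f=p$. This is the difference of the integrals of $\omega\varphi$ over two half-spaces that move smoothly with $v$. The derivative $(\mathrm I-\omega\omega^\top)/A$ of $\omega$ is locally integrable, and its singularity lies off $H$. On $H$, the gradient of $A-B$ in $W$ has norm $R/A$, and its gradient in $v$ is $\omega$. The Leibniz rule therefore gives \eqref{eq:hessian}, and both terms are continuous in $v$.

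For the component $N_d(\mu_l,\mathrm I)$ of $P_i$, the integral of the density over $H$ is at most $0.4$. The conditional mean of $A=B$ given $W\in H$ is at most $R/2+\|\mu_l-u\|+\sqrt d$. Averaging over $l$ gives $\tr\mathrm N\le0.2+0.4(\sqrt2+3)M/R\le4K$.

Finally, multiply the identity $B^2-A^2=R^2+2\ip{u-v}{v-W}$ by $s/A$ and take expectations. This gives
\[
aR^2+2\ip{u-v}{p}=-\E\Big[|A-B|\,\frac{A+B}{A}\Big]\le-f,
\]
which implies \eqref{eq:key}.
\end{proof}

By \eqref{eq:key}, $a$ is negative wherever the gradient is small. We now show that the gradient then changes quickly under most translations of $(u,v)$ that preserve $H$, so it can be small only on a set of very small probability.

\begin{lemma}\label{lem:slope}
Let $\kappa=10^{-4}/(K^2\sqrt d)$. Call $(u,v)$ \emph{flat} if $\|u\|\le2\sqrt d$, $0<R\le13M$ and $\|p\|<\kappa f$. If $d\ge CK^8$ and $\|\mu_i\|\le17M$, then $(Z,X_i)$ is flat with probability at most $Ce^{-cd}$.
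\end{lemma}

\begin{proof}
Put $m=\mu_i/2$. The matrix $\E(W-m)(W-m)^\top$ has trace at most $CK^2d$. So there is a fixed subspace $V_0$ of dimension at least $d/2$ such that
\begin{equation}\label{eq:lowvariance}
\E\ip{h}{W-m}^2\le CK^2\|h\|^2\qquad\text{for }h\in V_0.
\end{equation}
Write $Z=m-w+\xi$ and $X_i=m+w+\xi$, where $w=(X_i-Z)/2$. The vector $\xi=(G_0+G_i)/2\sim N_d(0,\mathrm I/2)$ is independent of $w$. Condition on $w$, and let $V=V_0\cap w^\perp$, which has dimension at least $d/3$. Let $\xi_V$ be the projection of $\xi$ on $V$. Condition further on $\xi-\xi_V$ and $\|\xi_V\|$. Then $\xi_V$ is uniform on a sphere in $V$, whose radius is at least $\sqrt d/4$ except with probability $e^{-cd}$.

Suppose that two points of this sphere give flat pairs $(u,v)$ and $(u+h,v+h)$, where $h\in V$. Primes will refer to the second pair. The pairs have the same $R$. Since $h\perp w$, they also have the same $H$ and the same $s$. Further, $\|v+h-m\|=\|v-m\|$, so
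\[
A'^2-A^2=-2\ip{h}{W-m}.
\]
From $2\ip{h}{v-W}=A'^2-A^2-\|h\|^2$ and $2\ip{h}{v+h-W}=A'^2-A^2+\|h\|^2$, we obtain
\begin{equation}\label{eq:twopoint}
\ip{p'-p}{h}=\frac{a+a'}2\|h\|^2-\E\Big[\frac{2s\ip{h}{W-m}^2}{AA'(A+A')}\Big].
\end{equation}
The last term is at most $\E[\ip{h}{W-m}^2(AA')^{-3/2}]$ in absolute value. Within each normal component of $P_i$, apply H\"older's inequality with exponents $(2,4,4)$, the bound \eqref{eq:negative}, and the inequality $\E Q^4\le3(\E Q^2)^2$ for a normal variable $Q$. Averaging over the components and using \eqref{eq:lowvariance}, we bound this term by $CK^2d^{-3/2}\|h\|^2$.

For a flat pair, $2R\kappa\le1/2$, so \eqref{eq:key} gives $a\le-f/(2R^2)$. Thus \eqref{eq:twopoint} implies
\[
\frac{f+f'}{4R^2}\|h\|^2\le\kappa(f+f')\|h\|+CK^2d^{-3/2}\|h\|^2.
\]
By Lemma~\ref{lem:size}, $(f+f')/R^2\ge c/(K^2d)$. As $d\ge CK^8$, the last term is at most half of the left side. It follows that $\|h\|\le8\kappa R^2\le\sqrt d/4$.

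So, when the radius is at least $\sqrt d/4$, the flat points of the sphere lie in a cap of angular radius $60^\circ$. Such a cap has measure at most $e^{-\dim V/8}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Under either conditioning, $X_i$ is normal. Let $G_i$ denote minus the gradient of its log-density at $X_i$; this agrees with the notation of Appendix~\ref{app:geometry}. Let $F_i(v)$ be $f_i(Z,v)$ for all $i$, or $\log f_i(Z,v)$ for all $i$. Define
\[
T_i=\min_{l\ne i}F_l(X_l),\qquad\mathcal N_i=\{0<T_i-F_i(X_i)<\epsilon\}.
\]
The distributions $P_l$ are non-random after conditioning, so $T_i$ does not depend on $X_i$.

\begin{lemma}\label{lem:isolation}
Let $U_i(v)$ be locally Lipschitz vector fields, which may depend on $Z$ and $(X_l)_{l\ne i}$, and which vanish near $v=Z$ in the logarithmic case. Put $D_i=\dv U_i(X_i)-\ip{G_i}{U_i(X_i)}$. Then, provided the expectations on the left exist,
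\[
\sum_{i=1}^n\E\big[\ind_{\mathcal N_i}\ip{\nabla F_i(X_i)}{U_i(X_i)}\big]\le\epsilon\,\E\max_iD_i^+.
\]
\end{lemma}

\begin{proof}
Let $\phi_i(v)=\min\{\epsilon,(T_i-F_i(v))^+\}$. Since $F_i(v)\to\infty$ as $\|v\|\to\infty$, the field $\phi_iU_i$ is Lipschitz with compact support. Integration by parts in $X_i$ shows that the $i$-th summand equals $\E[\phi_i(X_i)D_i]$. At most one of the $\phi_i(X_i)$ is nonzero, and it is at most $\epsilon$.
\end{proof}

The gradient of a locally Lipschitz function vanishes almost everywhere on a level set. Hence the events $\{F_i(X_i)=T_i,\ \nabla F_i(X_i)\ne0\}$ have probability $0$, and exact ties can be ignored below.

\subsection{General Signals}\label{app:gapa}

Take $F_i=\log f_i$, $\zeta=\kappa/(150K)$ and $U_i=\ind\{\|Z\|\le2\sqrt d\}\,\chi U$, where
\[
U=\frac{p}{\sqrt{\|p\|^2+\zeta^2}},\qquad\chi=\min\big\{1,(2R/\sqrt d-1)^+\big\},
\]
and $p,R$ are evaluated at $(Z,v)$. Where $U_i\ne0$, we have $R\ge\sqrt d/2$. Since $\mathrm N$ is positive semi-definite and $\|U\|\le1$, Lemma~\ref{lem:derivative} gives
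\[
\dv U=\frac{\tr\nabla^2f-U^\top(\nabla^2f)U}{\sqrt{\|p\|^2+\zeta^2}}
\le\frac{(d-1)a+8K+\E[1/A]}{\sqrt{\|p\|^2+\zeta^2}}\le4\sqrt d+\frac{CK}\zeta\le CK^4\sqrt d.
\]
Here we used $a\le2\|p\|/R$, which follows from \eqref{eq:key}. Also, $\|\nabla\chi\|\le2/\sqrt d$ and $\E\max_i\|G_i\|\le C\sqrt d$. Therefore $\E\max_iD_i^+\le CK^4\sqrt d$.

The quantity $\ip{\nabla F_i}{U_i}$ is always nonnegative. Suppose that $\mathcal E$ occurs, and that $(Z,X_i)$ is not flat for any $i$ with $\|\mu_i\|\le17M$. By Lemma~\ref{lem:slope}, this fails with probability at most $Cn^2e^{-cd}$. Some $l\ge1$ has $\|\mu_l\|\le M$, so $\bar\rho_{(1)}\le\|Z-X_l\|\le5M$. By Lemma~\ref{lem:size}, a minimizer $I$ of $\bar\rho_i$ satisfies $\|Z-X_I\|\le13M$, and thus $\|\mu_I\|\le17M$. At $(Z,X_I)$, we therefore have $\|p\|\ge\kappa f\ge\zeta$ and $\chi=1$, which give $\ip{\nabla F_I}{U_I}\ge\kappa/\sqrt2$.

If, in addition, $\bar\rho_{(2)}<(1+\epsilon)\bar\rho_{(1)}$, then $\mathcal N_I$ occurs almost surely. Lemma~\ref{lem:isolation} now yields
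\[
\pr\big(\bar\rho_{(2)}<(1+\epsilon)\bar\rho_{(1)}\big)\le\frac{CK^4\sqrt d\,\epsilon}{\kappa}+Cn^2e^{-cd}.
\]
This proves part (a), after decreasing $c$. \qed

\subsection{Gaussian Mixtures}\label{app:gapb}

List the components of all the populations as $N_d(m_r,\Sigma_r)$, with densities $\varphi_r$. After scaling and translating, $\mathrm I\preceq\Sigma_r\preceq C\mathrm I$, $\|m_r\|\le C\sqrt d$, and $Z$ has mean $0$. With probability tending to $1$, the component memberships are such that, for every $i$, $P_i=\sum_rw_rN_d(m_r,\Sigma_r)$ with all $w_r\ge c$. Fix such memberships. We use the notation of Appendix~\ref{app:geometry} with $u=Z$ and $v=X_i$; the formula $\nabla f=p$ remains valid.

Let $x$ and $y$ be the projections of $v$ and $u$ on the orthogonal complement of the span of the $m_r$. This space has dimension $d'=d-\bigO(1)$. Define
\[
U(v)=d^{-3/2}\big(\ip{x}{y}x-\|x\|^2y\big).
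\]
Then $U$ is orthogonal to $v$ and to every $m_r$, and $\dv U=d^{-3/2}(d'-1)\ip{x}{y}$. The vector $y$ is centered normal and independent of $v$, and $u-y$ is centered normal in a space of bounded dimension. So, on an event $\mathcal G_i$ of probability $1-\bigO(n^{-6})$,
\begin{gather*}
\|u\|,\|v\|,\|G_i\|\le C\sqrt d,\qquad\|x\|,\|y\|,R\ge c\sqrt d,\qquad\|u-y\|\le C\sqrt{\log n},\\
|\ip{x}{y}|,\ |\ip{G_i}{y}|,\ \max_r|\ip{v}{\Sigma_ry}|\le C\sqrt{d\log n}.
\end{gather*}
On this event, $\|U\|\le C$, $|\dv U-\ip{G_i}{U}|\le C\sqrt{\log n}$, and
\begin{equation}\label{eq:direction}
\ip{v-u}{\Sigma_rU}=d^{-3/2}\|x\|^2\ip{y}{\Sigma_ry}+\bigO(\sqrt{\log n})\ge c\sqrt d\qquad\text{for all }r.
\end{equation}
Let $t_r=\dist(m_r,H)$. Under component $r$, we have $\dist(W,H)\ge t_r+1/4$ with probability at least $0.4$, and $A+B\le C\sqrt d$ with probability at least $0.9$. By \eqref{eq:bisector},
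\begin{equation}\label{eq:offset}
\bar\rho_i\ge c\,(1+\max_rt_r)\qquad\text{on }\mathcal G_i.
\end{equation}

Since $\ip{v-W}{U}=\ip{m_r-W}{U}$, integration by parts in $W$ on the two sides of $H$ gives
\[
\ip{p}{U}=\sum_rw_r\Big\{\frac{2\ip{v-u}{\Sigma_rU}}{R}\int_H\frac{\varphi_r}{A}-\int_{\mathbb R^d}\frac{s\ip{\omega}{\Sigma_rU}}{A^2}\,\varphi_r\Big\}.
\]
On $\mathcal G_i$, the last integral is $\bigO(1/d)$ by \eqref{eq:negative}. Fix $\ell\ge1$, and suppose also that $\bar\rho_i\le\ell$. Then $t_r\le C\ell$ by \eqref{eq:offset}, so $\int_H\varphi_r\ge c_\ell>0$. Given $W\in H$, component $r$ is normal with mean within $Ct_r$ of $m_r$ and dispersion at most $C\mathrm I$. The conditional mean of $A$ is thus $\bigO(\sqrt d)$, and Jensen's inequality gives $\int_H\varphi_r/A\ge c_\ell/\sqrt d$. With \eqref{eq:direction}, we get $\ip{p}{U}\ge c_\ell/\sqrt d$ for large $d$.

Apply Lemma~\ref{lem:isolation} with $F_i=f_i$, $U_i=\ind\{T_i\le\ell\}U$ and $\epsilon\le1$. We have $\|p\|\le1$, and both $\|U_i\|$ and $D_i$ have $L^2$ norm $\bigO(\sqrt d)$. By the Cauchy--Schwarz inequality, the events $\mathcal G_i^c$ contribute $\bigO(\sqrt d/n^2)$ in total to either side. Hence
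\[
\pr\big(\bar\rho_{(2)}\le\ell,\ \bar\rho_{(2)}-\bar\rho_{(1)}<\epsilon\big)\le C_\ell\big(\epsilon\sqrt{d\log n}+d/n^2\big).
\]
If $X_i$ and $Z$ come from the same component, then $\|X_i-W\|$ and $\|Z-W\|$ are i.i.d.\ given $W$, with bounded variance. So $\E\bar\rho_i\le C$. There are at least two such $i$, and therefore $\pr(\bar\rho_{(2)}>\ell)\le C/\ell$. Part (b) follows by taking $\epsilon=\ell\epsilon_n$, and letting first $n$ and then $\ell$ tend to infinity. \qed

\section{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

We first show that the DPP does not neglect any observation. This rests on a non-degeneracy property of $\mathrm L$. Related lower bounds for kernel matrices with $n$ polynomial in $d$ were obtained by \citet{dwy} under concentration assumptions on the data. The version below allows arbitrary signals.

\begin{lemma}\label{lem:dpp}
Under (A1) and either design, $\max_lk/(n\pi_l)=\bigO_P(1)$.
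\end{lemma}

\begin{proof}
Only (D1) needs a proof. Condition on the signals and normalize as in Appendix~\ref{app:geometry}. Since $K=\bigO_P(1)$, we may treat $K$ as fixed and let constants depend on it. Consider class-$j$. On $\mathcal E$, all its pairwise distances are at least $\sqrt d$, and their mean square is at most $Cd$. So $\sqrt d\le\tau\le C\sqrt d$.

Fix an integer $q>2b$, put $e_i=G_i/\|G_i\|$, and define
\[
\psi_i(x)=\exp\{-\|x-\mu_i\|^2/(2\tau^2)\}\,\big(\ip{e_i}{x-\mu_i}/\tau\big)^q.
\]
With $z_l=(X_l-\mu_i)/\tau$, the matrix $\mathrm L$ is the Gram matrix of the vectors $e^{-\|z_l\|^2/2}\bigoplus_{t\ge0}z_l^{\otimes t}/\sqrt{t!}$. Pairing these with the unit vector $e_i^{\otimes q}$, we get
\begin{equation}\label{eq:rkhs}
\Big(\sum_l\theta_l\psi_i(X_l)\Big)^2\le q!\;\theta^\top\mathrm L\theta\qquad\text{for all }\theta\in\mathbb R^{n_j}.
\end{equation}
On $\mathcal E$, we have $\psi_i(X_i)\ge c$. For $l\ne i$, the direction $e_i$ is uniform and independent of $X_l$. So, with probability $1-\bigO(1/n)$, $|\ip{e_i}{X_l-\mu_i}|\le\|X_l-\mu_i\|\sqrt{6\log n/d}$ for all $l\ne i$. As $t^qe^{-t^2/2}$ is bounded for $t\ge0$, this gives $|\psi_i(X_l)|\le C(\log n/d)^{q/2}=o(1/n)$. Applying \eqref{eq:rkhs} with the $i$ that maximizes $|\theta_i|$, we find a constant $\lambda\in(0,1]$ such that $\theta^\top\mathrm L\theta\ge\lambda\max_i\theta_i^2$ for all $\theta$.

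For $i\notin T$, the ratio $\det\mathrm L_{T\cup\{i\}}/\det\mathrm L_T$ is the minimum of $\theta^\top\mathrm L\theta$ over $\theta$ supported on $T\cup\{i\}$ with $\theta_i=1$. It therefore lies in $[\lambda,1]$. Let $T$ range over the subsets of the class of size $k_j-1$ that avoid $i$. Then
\[
k_j\sum_{|T'|=k_j,\ i\notin T'}\det\mathrm L_{T'}=\sum_T\sum_{l\notin T\cup\{i\}}\det\mathrm L_{T\cup\{l\}}\le\frac{n_j-k_j}{\lambda}\sum_T\det\mathrm L_{T\cup\{i\}}.
\]
This says that $\lambda k_j(1-\pi_i)\le(n_j-k_j)\pi_i$. Hence $\pi_i\ge\lambda k_j/n_j\ge ck/n$.
\end{proof}

Fixed-size DPPs are strongly Rayleigh, so their inclusion indicators are negatively associated \citep{bbl,aor}. The indicators of simple random sampling are also negatively associated, and the property is preserved by independent unions \citep{jp}. The moment generating function of a sum of negatively associated variables is at most that of the corresponding independent sum. So Bernstein's inequality applies: if the summands of such a sum $Q$ lie in $[0,\Lambda]$, then
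\begin{equation}\label{eq:bernstein}
\pr\Big(|Q-\E Q|>2\sqrt{\Lambda\,\E Q\,\log n}+2\Lambda\log n\Big)\le2n^{-2}.
\end{equation}

Put $r_i=\|Z-X_i\|$, so that $0\le\Delta_{il}\le r_i$. Given $(Z,X_i)$ and the conditioning used to define $P_i$, the variable $\rho_i$ is a sum of independent terms in $[0,r_i/(n-1)]$, with mean $\bar\rho_i$. Given all the observations, $\widehat\rho_i$ is a sum of negatively associated terms in $[0,r_i/\{(n-1)\min_l\pi_l\}]$, with mean $\rho_i$. Apply \eqref{eq:bernstein} to both, take a union bound, and use Lemma~\ref{lem:dpp} and $k\le n$. This gives, uniformly in $i$,
\[
\varepsilon_i=\bigO_P(1)\Big\{\sqrt{\bar\rho_ir_i\log n/k}+r_i\log n/k\Big\}.
\]
On $\mathcal E$, Lemma~\ref{lem:size} gives $r_i\le150M\bar\rho_i$ and $r_i\le\bar\rho_i+8M$, where $M=\bigO_P(\sqrt d)$. These two bounds prove parts (a) and (c), respectively.

For part (b), we use the setting of Appendix~\ref{app:gapb}. By \eqref{eq:bisector}, $\Delta_{il}\le2\dist(X_l,H)$, where the bisector $H$ of $Z$ and $X_i$ is independent of $X_l$. So, by \eqref{eq:offset}, with probability tending to $1$,
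\[
\Delta_{il}\le2\max_rt_r+C\sqrt{\log n}\le C\bar\rho_i\sqrt{\log n}\qquad\text{for all }l\ne i.
\]
Given $(Z,X_i)$, the variable $\rho_i$ is a $C/\sqrt n$-Lipschitz function of a standard normal vector. Gaussian concentration and \eqref{eq:offset} give $\max_i|\rho_i/\bar\rho_i-1|=\bigO_P(\sqrt{\log n/n})$. Applying \eqref{eq:bernstein} to $\widehat\rho_i$ with $\Lambda=\bigO_P(1)\,\bar\rho_i\sqrt{\log n}/k$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Reflecting $Z$ in the span of the representatives does not change $\delta'$. We show that it changes $\delta$ with probability at least $1/2-o(1)$. In this appendix, $e_i=X_i/\|X_i\|$, $r_i=\|Z-X_i\|$, $t=0.9\sqrt{\log n}$, and $I$ minimizes $\rho_i$.

\medskip\noindent\emph{Step 1: $\pr(\ip{Z}{e_I}\ge t)\to1$.}
Use the notation of Appendix~\ref{app:geometry} with $u=Z$, $v=X_i$ and $W\sim N_d(0,\mathrm I)$. Expectations in this step are over $W$. The variable $Q_i=A^2-B^2$ is normal with mean $g_i=\|X_i\|^2-\|Z\|^2$ and standard deviation $2r_i$. So, with $c_\ast=2\E|N(0,1)|$,
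\[
\max\{|g_i|,c_\ast r_i\}\le\E|Q_i|\le|g_i|+c_\ast r_i.
\]
The sum $A+B$ has variance at most $4$. Its mean $\nu_i$ is a $1$-Lipschitz function of $\|X_i\|$, and $c\sqrt d\le\nu_i\le\|X_i\|+\|Z\|+2\sqrt d$. By H\"older's inequality and \eqref{eq:negative},
\[
\big|\nu_i\bar\rho_i-\E|Q_i|\big|\le\E\Big[\frac{|Q_i|\,|A+B-\nu_i|}{A}\Big]\le Cd^{-1/2}\,\E|Q_i|.
\]
Lemma~\ref{lem:size}, \eqref{eq:bernstein} and $n\ge d^3$ give $\max_i|\rho_i/\bar\rho_i-1|=\bigO_P(d^{-1/2})$. Thus, uniformly in $i$,
\begin{equation}\label{eq:expansion}
\rho_i=\{1+\bigO_P(d^{-1/2})\}\,\E|Q_i|/\nu_i.
\end{equation}

We have $\|Z\|=\sqrt d+\bigO_P(1)$. Given $Z$ with $\|Z\|=\sqrt d+\bigO(1)$, the events $\{|g_l|\le1\}$ and $\{\ip{Z}{e_l}\ge\sqrt{\log n}\}$ are independent. By the chi-square density, the first has probability at least $c/\sqrt d$. A coordinate of $e_l$ has density proportional to $(1-x^2)^{(d-3)/2}$, so the second has probability $n^{-1/2+o(1)}$. As $n\ge d^3$, some $l$ satisfies both with probability tending to $1$.

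For this $l$, \eqref{eq:expansion} gives $\rho_I\le\rho_l=\bigO_P(1)$. Hence $|g_I|/\nu_I=\bigO_P(1)$, which forces $\|X_I\|-\|Z\|=\bigO_P(1)$. So $\nu_I/\nu_l=1+\bigO_P(d^{-1/2})$, and a second use of \eqref{eq:expansion} gives $r_I\le r_l+\bigO_P(1)$. Expanding $r_i^2=\|Z\|^2+\|X_i\|^2-2\|X_i\|\ip{Z}{e_i}$, we conclude that $\ip{Z}{e_I}\ge\sqrt{\log n}-\bigO_P(1)$.

\medskip\noindent\emph{Step 2: reflection changes the neighbor.}
Write $\pr_Z$ for probability over $Z$ alone. Let $\mathcal C_i$ be the set of values of $Z$ for which $I=i$ and $\ip{Z}{e_i}\ge t$. These sets are disjoint and do not depend on the labels. We have $\pr_Z(\mathcal C_i)\le e^{-t^2/2}\le n^{-0.4}$, and $\sum_i\pr_Z(\mathcal C_i)=1-o_P(1)$ by Step~1.

For an index set $T$ with $|T|\le d/4$, let $\Pi_T$ be the projection on the span of $\{X_l:l\in T\}$, and put $Z_T=2\Pi_TZ-Z$. Under $\pr_Z$, this vector is standard normal. Given $(X_l)_{l\in T}$, the events $\{\|\Pi_Te_i\|^2>1/3\}$, $i\notin T$, are independent, and each has probability at most $e^{-cd}$. There are at most $n^d$ sets $T$. So, except with probability $n^{2d}e^{-cd^2}\to0$, every $T$ has at most $2d$ indices $i$ with $\|\Pi_Te_i\|^2>1/3$.

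If $Z$ and $Z_T$ both lie in $\mathcal C_i$, then $\ip{Z}{\Pi_Te_i}\ge t$. When $\|\Pi_Te_i\|^2\le1/3$, this has probability at most $e^{-3t^2/2}\le n^{-1.2}$. Therefore, with probability tending to $1$,
\[
\max_T\sum_i\pr_Z(Z\in\mathcal C_i,\ Z_T\in\mathcal C_i)\le n^{-0.2}+2dn^{-0.4}\to0.
\]

\medskip\noindent\emph{Step 3: reflection changes the label.}
Put
\[
\Theta_T=\sum_{i\ne l}\pr_Z(Z\in\mathcal C_i,\ Z_T\in\mathcal C_l)\,\ind\{Y_i\ne Y_l\}\le\pr_Z\big(\delta(Z)\ne\delta(Z_T)\big).
\]
By Step~2, the mean of $\Theta_T$ over the labels is $1/2-o_P(1)$, uniformly in $T$. Changing $Y_i$ changes $\Theta_T$ by at most $2\pr_Z(\mathcal C_i)$, and the squares of these bounds sum to at most $4n^{-0.4}$. By the bounded differences inequality, $\Theta_T$ falls below its mean by more than $\eta$ with probability at most $\exp(-\eta^2n^{0.4}/2)$. Since $n^{0.4}\gg d\log n$, a union bound gives $\min_T\Theta_T\ge1/2-o_P(1)$.

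Finally, $Z$ and $Z_{\mathcal S}$ are at the same distance from every representative, so $\delta'(Z)=\delta'(Z_{\mathcal S})$. They also have the same distribution under $\pr_Z$. Hence $2\pr_Z(\delta'(Z)\ne\delta(Z))\ge\Theta_{\mathcal S}\ge1/2-o_P(1)$, and taking expectations proves the theorem. \qed

\end{document}
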